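# MMD-Regularized Unbalanced Optimal Transport: Elementary Proofs of Duality and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit unbalanced optimal transport with Maximum Mean Discrepancy penalties on the marginals (MMD-UOT), as studied by Manupriya, Nath and Jawanpuria. Their analysis starts from a duality theorem, obtained from Sion's minimax theorem. We prove it with one finite subcover and one derivative, using no minimax or separation theorem. The same argument covers their extension to integral probability metrics. We then give a short proof of their second principal result, the error bound for the estimator supported on the samples. This proof never approximates the cost by kernel functions, and it removes two of the three terms in their bound. Finally, we show that the bounded density ratio, which both their proof and ours use, cannot be replaced by absolute continuity alone.

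## 1 Introduction

Optimal transport (OT) compares two measures through the cheapest way of moving one onto the other. In unbalanced OT (UOT), a plan may miss the prescribed marginals and is charged for the mismatch. Manupriya et al. (2024), hereafter MNJ, measure this mismatch by the Maximum Mean Discrepancy (MMD).

Their key result is a dual formula (MNJ, Theorem 4.1), from which they derive the metric properties and the sample complexity of MMD-UOT. A second theorem (MNJ, Theorem 4.10) bounds the estimation error when the plan must be supported on the samples. The first proof leaves its essential step to a general minimax theorem. The second approximates the cost in a tensor-product kernel space and introduces two auxiliary kernels. This suggests two questions:

- Can one directly write down plans that close the duality gap?
- Does the estimation error depend on how well the kernel approximates the cost?

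Our contributions are as follows.

- **Duality.** We penalize finitely many dual constraints. At a maximizer of the penalized problem, the constraint violations are the weights of a nearly optimal plan.
- **Consistency.** On an optimal plan, the cost is bounded by the sum of the regularization parameters. The estimation error is then controlled by ordinary averages of independent bounded variables, however rough the cost is.

Table 1 compares the arguments. The results are stated in Section 4 and proved in Appendix A. No result of MNJ is used.

**Table 1:** Ingredients of the proofs.

| Theorem | Ingredient | MNJ | Here |
|---|---|:-:|:-:|
| Duality | Compactness of the generating set | ✓ | ✓ |
| | Sion's minimax theorem | ✓ | ✗ |
| | Identification of the dual of $\mathcal C(\mathcal X)$ | ✓ | ✗ |
| Consistency | Bounded importance weights and concentration | ✓ | ✓ |
| | Universality and approximation of the cost | ✓ | ✗ |
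| | Tensor products and auxiliary kernels | ✓ | ✗ |

## 2 Preliminaries

**Notations.** Throughout, $\mathcal X$ is a compact Hausdorff space. We write $\mathcal C(\mathcal X)$ for its continuous real functions and $\mathcal R^+(\mathcal X)$ for its finite non-negative Radon measures. A plan is a measure $\pi\in\mathcal R^+(\mathcal X\times\mathcal X)$, and its marginals are $\pi_1,\pi_2$. We put $(f\oplus g)(x,y)=f(x)+g(y)$ and $u_+=\max(u,0)$.

**Integral Probability Metric (IPM).** A set $\mathcal G\subset\mathcal C(\mathcal X)$ with $\mathcal G=-\mathcal G$ generates the IPM
$$\gamma_{\mathcal G}(s,t)=\sup_{f\in\mathcal G}\int f\,\mathrm d(s-t).$$

**Maximum Mean Discrepancy (MMD).** Let $k$ be a continuous positive-definite kernel, with reproducing kernel Hilbert space $\mathcal H_k$ and feature map $\phi(x)=k(x,\cdot)$. The embedding $\mu_k(s)=\int\phi\,\mathrm ds$ satisfies $\int f\,\mathrm ds=\langle f,\mu_k(s)\rangle$ for $f\in\mathcal H_k$. The closed unit ball $\mathcal G_k$ of $\mathcal H_k$ generates
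$$\mathrm{MMD}_k(s,t)=\|\mu_k(s)-\mu_k(t)\|_k.$$
The kernel is *normalized* if $k(x,x)=1$ for all $x$, and *c-universal* if $\mathcal H_k$ is dense in $\mathcal C(\mathcal X)$.

**Standard facts.** For duality with MMD, we use that the closed unit ball of a Hilbert space is weakly compact.

For consistency, we use the inequality of McDiarmid (1989). Suppose a function $E$ of $m$ independent variables changes by at most $b$ when any one variable is changed. Then $E\le\mathbb E[E]+b\sqrt{(m/2)\log(1/\delta)}$ with probability at least $1-\delta$.

## 3 Related Work

Transport duality is usually deduced from a general theorem of convex analysis. MNJ use the minimax theorem of Sion (1958). For balanced OT, Edwards (2010) uses the Hahn–Banach theorem, and Savaré & Sodini (2022) use the Fenchel–Moreau theorem.

Recovering multipliers from a quadratic penalty is a classical alternative (McShane, 1973). The work closest to our duality proof is Korman et al. (2015), who apply this idea to capacity-constrained transport. They penalize the primal constraints, construct minimizing plans, and pass to a weak-* limit. We penalize the dual constraints, because in MMD-UOT the potentials already range over a compact set. No limit of plans is then needed. Plans of the form $(f\oplus g-c)_+$ are familiar from quadratically regularized OT (Blondel et al., 2018). Reduction to finitely many constraints by compactness is standard in minimax theory (Fan, 1953).

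On the statistical side, Nath & Jawanpuria (2020) obtain dimension-free rates for a related problem posed over kernel embeddings. The idea of testing the estimator against an importance-weighted optimal plan is due to MNJ, and we keep it. Pairing two samples to obtain independent summands goes back at least to Hoeffding (1963). Our last step is the usual concentration argument for mean embeddings (Gretton et al., 2012). What we add is a bound on the cost that follows from optimality and makes its approximation unnecessary.

## 4 Duality and Estimation for MMD-UOT

Fix $s_0,t_0\in\mathcal R^+(\mathcal X)$, a cost $c\in\mathcal C(\mathcal X\times\mathcal X)$, and $\lambda_1,\lambda_2>0$. The IPM-regularized UOT problem is
$$\mathcal U=\inf_{\pi\in\mathcal R^+(\mathcal X\times\mathcal X)}h(\pi),\qquad h(\pi)=\int c\,\mathrm d\pi+\lambda_1\gamma_{\mathcal G}(\pi_1,s_0)+\lambda_2\gamma_{\mathcal G}(\pi_2,t_0).\tag{1}$$
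MMD-UOT is the case $\mathcal G=\mathcal G_k$. MNJ denote this value by a minimum. We write an infimum because neither duality proof involves the existence of an optimal plan.

**Theorem 4.1 (Duality).** *Suppose that either*

*(a) $\mathcal G=\mathcal G_k$ for a continuous kernel $k$, or*

*(b) $\mathcal G$ is a non-empty, compact, absolutely convex subset of $\mathcal C(\mathcal X)$.*

*Then*
$$\mathcal U=\max\left\{\int f\,\mathrm ds_0+\int g\,\mathrm dt_0\ :\ f\in\lambda_1\mathcal G,\ g\in\lambda_2\mathcal G,\ f\oplus g\le c\right\}.\tag{2}$$
*If no pair is feasible, which requires $c$ to take a negative value, both sides are $-\infty$.*

Case (a) is Theorem 4.1 of MNJ, and case (b) is the generalization in their appendix. The proof in Appendix A.1 treats both at once. It also shows that finitely supported plans suffice in (1).

### 4.1 Estimation from Finitely Many Samples

Now let $\mathcal G=\mathcal G_k$. Write $s_0=\sigma_1P$ and $t_0=\sigma_2Q$, where $P,Q$ are probability measures and $\sigma_1,\sigma_2>0$. Draw $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_m\sim Q$, all independently, and set
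$$\hat s_m=\frac{\sigma_1}{m}\sum_i\delta_{x_i},\qquad \hat t_m=\frac{\sigma_2}{m}\sum_i\delta_{y_i}.$$
Let $\hat h$ be the objective in (1) with $\hat s_m,\hat t_m$ in place of $s_0,t_0$. The estimator of MNJ is
$$\hat{\mathcal U}_m=\inf\Big\{\hat h(\pi)\ :\ \pi=\sum_{i,j}\alpha_{ij}\delta_{(x_i,y_j)},\ \alpha_{ij}\ge0\Big\}.\tag{3}$$

**Theorem 4.2 (Consistency).** *Let $k$ be continuous and normalized. Suppose that (1) has an optimal plan $\pi^*$ with density $w$ relative to $P\otimes Q$. Put*
$$R_p=\lambda_1\sigma_1+\lambda_2\sigma_2+2(\lambda_1+\lambda_2)\|w\|_{L^p(P\otimes Q)}.$$
*Then $\mathbb E|\hat{\mathcal U}_m-\mathcal U|\le R_2/\sqrt m$. If $w$ is bounded, then for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat{\mathcal U}_m-\mathcal U|\le\frac{R_\infty}{\sqrt m}\left(1+\sqrt{2\log(1/\delta)}\right).\tag{4}$$

The proof is in Appendix A.2. For a c-universal kernel, MNJ state the bound
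$$\mathcal O\left(\frac{\lambda_1+\lambda_2}{\sqrt m}+\frac{g(\epsilon)}{m}+\epsilon\sigma\right).$$
Here $\sigma$ is the mass of $\pi^*$, and $g(\epsilon)$ is the least norm in $\mathcal H_k\otimes\mathcal H_k$ of a uniform $\epsilon$-approximation of $c$. They drop the last two terms when $c\in\mathcal H_k\otimes\mathcal H_k$. Inequality (4) gives the first term alone for every continuous cost, so it implies both assertions.

The boundedness of $w$ is also required by MNJ. They assume that $s_0,t_0,\pi^*$ have densities, the first two positive, and their proof takes the ratio
$$\eta(x,y)=\frac{\pi^*(x,y)}{s_0(x)t_0(y)}=\frac{w(x,y)}{\sigma_1\sigma_2}$$
to be bounded by compactness. The constants hidden in their $\mathcal O(\cdot)$ depend on $\max\eta^2$. The ratio is indeed bounded when the densities are continuous. The next result shows that their statement has to be read with such a condition.

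**Proposition 4.3 (Absolute continuity is not enough).** *Let $s_0$ be Lebesgue measure on $[0,1]$ and $t_0=2s_0$. There are a normalized c-universal kernel $k$, a positive cost $c\in\mathcal H_k\otimes\mathcal H_k$, and constants $\lambda_1,\lambda_2,a>0$ such that (1) has an absolutely continuous optimal plan, yet*
$$\Pr\left(\hat{\mathcal U}_m-\mathcal U\ge a(\log m)^{-3}\right)\to1.$$

The example is given in Appendix A.3. Neither theorem depends on it.

**Remark 4.4.** The proof in MNJ applies a concentration bound for independent samples to the $m^2$ pairs $(x_i,y_j)$, obtaining embedding errors of order $1/m$. These pairs are dependent, and that order fails in general. For instance, if $w\equiv1$ and $\sigma_1=\sigma_2=1$, the error in the first marginal is $\mathrm{MMD}_k(\hat s_m,s_0)$, whose mean square is $(1-\|\mu_k(s_0)\|_k^2)/m$. Theorem 4.2 shows that their final bound nevertheless holds.

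## 5 Conclusion

Both principal theorems on MMD-UOT follow from simple perturbations of an optimizer. Moving a maximizer of the penalized dual along a segment produces plans that close the duality gap. Adding or removing a piece of an optimal plan bounds its cost, after which estimation reduces to averaging. It would be interesting to determine the rates of (3) when every optimal plan is singular, since importance weighting is then unavailable.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

*Proof.* Let $K=\lambda_1\mathcal G\times\lambda_2\mathcal G$, with the weak topology in case (a) and the uniform topology in case (b). This set is convex and compact. Point evaluations and $L(f,g)=\int f\,\mathrm ds_0+\int g\,\mathrm dt_0$ are continuous on it. The feasible pairs form a closed subset, so the maximum $D$ in (2) is attained if there are any. Otherwise put $D=-\infty$.

By the definition of $\gamma_{\mathcal G}$,
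$$h(\pi)=\max_K\ell_\pi,\qquad\text{where}\quad \ell_\pi(f,g)=L(f,g)-\int(f\oplus g-c)\,\mathrm d\pi.\tag{5}$$
Since $\ell_\pi\ge L$ at feasible pairs, $\mathcal U\ge D$. It remains to find, for each real $r>D$, a plan with $h(\pi)<r$.

**Choosing the support.** For a finite list $Z=(z_1,\dots,z_n)$ of points of $\mathcal X\times\mathcal X$, with repetitions allowed, define
$$F_Z(f,g)=L(f,g)-\frac12\sum_{i=1}^n\big((f\oplus g-c)(z_i)\big)_+^2.$$
Every pair in $K$ satisfies $F_Z(f,g)<r$ for some $Z$. For a feasible pair, take the empty list. For an infeasible pair, repeat a point where the constraint fails sufficiently often.

By compactness, finitely many of the open sets $\{F_Z<r\}$ cover $K$. Extending a list cannot increase $F_Z$. Concatenating these lists therefore gives a single $Z$ with $F_Z<r$ on all of $K$.

**Choosing the weights.** Let $(f^*,g^*)$ maximize $F_Z$ on $K$, and set
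$$a_i=\big((f^*\oplus g^*-c)(z_i)\big)_+,\qquad \pi=\sum_i a_i\delta_{z_i}.$$
The derivative of $\frac12u_+^2$ is $u_+$. Hence the derivative of $F_Z$ at $(f^*,g^*)$, along the segment towards any $(f,g)\in K$, equals $\ell_\pi(f,g)-\ell_\pi(f^*,g^*)$. By maximality, it is at most zero. Thus $(f^*,g^*)$ also maximizes $\ell_\pi$, and (5) gives
$$h(\pi)=\ell_\pi(f^*,g^*)=L(f^*,g^*)-\sum_i a_i^2\le F_Z(f^*,g^*)<r.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

*Proof.* Write $\Lambda=\lambda_1+\lambda_2$.

**Bounding the cost.** For a Borel set $A$, both $\pi^*+\pi^*|_A$ and $\pi^*-\pi^*|_A$ are plans. Optimality, the triangle inequality and $\|\phi(x)\|_k=1$ give
$$0\le h(\pi^*\pm\pi^*|_A)-h(\pi^*)\le\int_A(\Lambda\pm c)\,\mathrm d\pi^*.$$
Taking $A=\{\Lambda\pm c<0\}$ shows that $|c|\le\Lambda$ holds $\pi^*$-almost everywhere. After setting $w=0$ on a $P\otimes Q$-null set, we may assume that $w|c|\le\Lambda w$ and $w\le\|w\|_{L^\infty}$ everywhere.

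**Reducing to averages.** The pairs $z_i=(x_i,y_i)$ are independent with law $P\otimes Q$. The plan
$$\hat\pi=\frac1m\sum_{i=1}^m w(z_i)\,\delta_{z_i}$$
is feasible in (3). Consider the five errors
$$e_1=\lambda_1\mathrm{MMD}_k(\hat s_m,s_0),\qquad e_2=\lambda_2\mathrm{MMD}_k(\hat t_m,t_0),$$
$$e_3=\Big|\int c\,\mathrm d(\hat\pi-\pi^*)\Big|,\qquad e_4=\lambda_1\mathrm{MMD}_k(\hat\pi_1,\pi_1^*),\qquad e_5=\lambda_2\mathrm{MMD}_k(\hat\pi_2,\pi_2^*).$$
By the triangle inequality, $|\hat h-h|\le e_1+e_2$ on all plans, and $h(\hat\pi)\le h(\pi^*)+e_3+e_4+e_5$. With $E=e_1+\dots+e_5$, it follows that
$$\mathcal U-E\le\hat{\mathcal U}_m\le\hat h(\hat\pi)\le\mathcal U+E.$$

Each $e_j$ equals $\big\|\frac1m\sum_i\xi_j(z_i)-\mathbb E\xi_j\big\|$, where the functions $\xi_1,\dots,\xi_5$ of $z=(x,y)$ are
$$\lambda_1\sigma_1\phi(x),\qquad\lambda_2\sigma_2\phi(y),\qquad w(z)c(z),\qquad\lambda_1w(z)\phi(x),\qquad\lambda_2w(z)\phi(y).$$
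The cost bound gives $\sum_j\|\xi_j\|_{L^p}\le R_p$, and we may assume $R_2<\infty$. Independent centered vectors in a Hilbert space are orthogonal in mean square, so $\mathbb E[e_j^2]\le\|\xi_j\|_{L^2}^2/m$. Hence $\mathbb E[E]\le R_2/\sqrt m$, which proves the first claim.

If $w$ is bounded, replacing one $z_i$ changes $E$ by at most $2R_\infty/m$. McDiarmid's inequality and $R_2\le R_\infty$ give (4). $\blacksquare$

### A.3 Proof of Proposition 4.3

*Proof.* Let $P$ have distribution function $F(x)=e^{1-1/x}$ on $(0,1]$, with $F(0)=0$. It suffices to construct the example for $s_0=P$ and $t_0=2P$. Indeed, $F$ is a homeomorphism of $[0,1]$ and a diffeomorphism of $(0,1]$. Changing coordinates by $F$ turns $P$ into Lebesgue measure and preserves all the other asserted properties.

**The example.** Take $k(x,y)=e^{-|x-y|}$. Integration by parts shows that $\mathcal H_k$ is the Sobolev space $H^1[0,1]$ with
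$$\|u\|_k^2=\tfrac12\big(u(0)^2+u(1)^2\big)+\tfrac12\int_0^1\big(u^2+(u')^2\big)\,\mathrm dx.$$
In particular, $k$ is c-universal and $1\in\mathcal H_k$. Let $\rho$ be one third of Lebesgue measure, and define
$$f_j=\mu_k(jP-\rho),\qquad\lambda_j=\|f_j\|_k\quad(j=1,2),\qquad c=f_1\oplus f_2.$$
Then $c\in\mathcal H_k\otimes\mathcal H_k$, and $c>0$ because $f_j\ge e^{-1}-\frac13>0$.

For a source $s$, a target $t$ and a plan $\pi$, put $r_1=\mu_k(s-\pi_1)$ and $r_2=\mu_k(t-\pi_2)$. The MMD-UOT objective equals
$$\int f_1\,\mathrm ds+\int f_2\,\mathrm dt+\sum_{j=1}^2\big(\lambda_j\|r_j\|_k-\langle f_j,r_j\rangle\big).\tag{6}$$
Both terms of the last sum are non-negative by the Cauchy–Schwarz inequality. For $(s,t)=(s_0,t_0)$, they vanish when $\pi$ has constant density $\frac13$, since then $r_j=f_j$. This plan is therefore optimal, and $\mathcal U=\int f_1\,\mathrm ds_0+\int f_2\,\mathrm dt_0$.

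**The estimation error.** Let $\tau=1/(1+2\log m)$, so that $F(\tau)=m^{-2}$. With probability at least $1-2/m$, all $2m$ samples exceed $\tau$. On this event, consider (6) with $(s,t)=(\hat s_m,\hat t_m)$ and any $\pi$ feasible in (3).

The function $\psi(x)=(\tau-x)_+$ vanishes at the samples, so $\langle r_j,\psi\rangle=0$. For large $m$,
$$\|\psi\|_k^2\le\tau,\qquad\langle f_j,\psi\rangle\le\frac{2\tau}{m^2}-\frac{\tau^2}{6}\le-\frac{\tau^2}{7}.$$
The component of $f_j$ along $\psi$ thus has squared norm at least $\tau^3/49$. Consequently,
$$\langle f_j,r_j\rangle\le\sqrt{\lambda_j^2-\tau^3/49}\;\|r_j\|_k\le\Big(\lambda_j-\frac{\tau^3}{98\lambda_j}\Big)\|r_j\|_k.$$
The marginals of $\pi$ have equal mass, so $\langle1,r_2-r_1\rangle=1$ and $\|r_1\|_k+\|r_2\|_k\ge1/\|1\|_k$. Substituting in (6) and taking the infimum over $\pi$ gives
$$\hat{\mathcal U}_m-\mathcal U\ge\frac{\tau^3}{98(\lambda_1+\lambda_2)\|1\|_k}+\int f_1\,\mathrm d(\hat s_m-s_0)+\int f_2\,\mathrm d(\hat t_m-t_0).$$
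The two integrals have mean zero and variance $\mathcal O(1/m)$. By Chebyshev's inequality, their sum is at most $m^{-1/4}$ in absolute value with probability tending to one. The first term has order $(\log m)^{-3}$, which proves the claim. $\blacksquare$
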